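# Learning under Smooth and Abrupt Concept Drift with Follow the Regularized Leader and Adaptive Windowed Proximal

Claude

*Autonomous unpublished manuscript*

## Abstract

Under concept drift, an online learner competes with a target that moves. Huynh, Ng and Ariyapala (2018) approached this problem with Follow the Regularized Leader with Decaying Proximal (FTRL-DP), and stated a regret bound of order $T/\ln T$ against a fixed target. We show that FTRL-DP can in fact suffer linear regret. We then propose Follow the Regularized Leader with Adaptive Windowed Proximal (FTRL-AWP), which needs only the same boundedness assumptions and has a regret bound against every moving target. It rests on two ideas. First, the leader is a polynomial trajectory on a window, regularized towards the fit on the previous window. Second, the window length adapts by doubling and halving. For strongly convex losses and a target whose $j$-th order variation is $C$, the regret is $O(\ln T+(TC^2)^{1/(2j+1)})$. The dimension does not appear, and the drift term has no logarithm. For $j=2$, the previous bound was $\tilde O(d^2+d^2T^{1/5}C^{2/5})$ and required smooth losses. Matching lower bounds show that FTRL-AWP is minimax optimal for every order, amount of drift and level of curvature, including zero curvature.

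*Keywords:* Concept Drift, Dynamic Regret, Higher-Order Variation, Online Learning, Follow the Regularized Leader

## 1. Introduction

The best model for a data stream seldom stays in one place. It may follow a trend for a long period, jump, and then follow another trend. A learner has to decide how much of the past is still relevant, and the right answer changes along the stream.

Huynh et al. (2018) control this decision through an exponentially decaying proximal term in the framework of Follow the Regularized Leader (FTRL). Their main result (their Theorem 2) assumes weights bounded by $R$ and gradients bounded by $G$. For the decaying rate $\gamma=1-\frac{\ln T}{2T}$, it states that

$$\mathrm{Regret}(w^*)\le 4R^2\frac{T}{\ln T}+\frac{G^2}{2}\,\frac{1+\ln T}{\gamma^T}.\tag{1}$$

This guarantee has two drawbacks. The first is the rate. It is far from the classical $RG\sqrt T$, and it does not hold for FTRL-DP as defined (Theorem 1). The second is that the target $w^*$ is fixed, so nothing is said about drift. The authors leave convergence under drift as future work.

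Later research bounds the regret against a moving target by the length of its path. Path length charges a steady trend as much as an erratic movement, although a trend can be extrapolated. Higher-order differences separate the two cases. For general curved losses, the best such result we know is that of Baby & Wang (2023). It covers second differences, requires smooth losses, and loses a factor of $d^2$ and several logarithms.

We make three contributions:

- Under the two boundedness assumptions behind (1), we prove a regret bound for FTRL-AWP against every target sequence (Theorem 2). It depends on how well the target is locally approximated by polynomials.
- We deduce the minimax regret for every order of variation and level of strong convexity, up to constants that depend only on the order (Theorem 4). FTRL-AWP attains it without knowing the drift or the curvature.
- For exp-concave losses, which include the logistic loss, a variant covers every order $j\ge2$. At order two it lowers the factor $d^2$ on the drift term to $d^{3/5}$ (Theorem 5).

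Section 2 discusses earlier work. Section 3 fixes the setting and identifies three refinements that FTRL-DP needs. Section 4 develops them into FTRL-AWP, and Section 5 evaluates the resulting guarantee. Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

Two lines of work bear on our result. The first supplies tools for online learning against a fixed target. The second studies moving targets.

### 2.1. Online Learning

Zinkevich (2003) obtains regret $O(RG\sqrt T)$ for convex losses. Hazan et al. (2007) obtain logarithmic regret for strongly convex and exp-concave losses. McMahan (2017) analyzes FTRL with proximal terms that accumulate and never decay.

MetaGrad (van Erven & Koolen, 2016) and Maler (Wang et al., 2019) adapt to unknown curvature by aggregating quadratic surrogate losses over a grid of scales. We use their aggregation rule. We also use the gradient correction of Cutkosky (2020) to handle constraints, and the standard analysis of online ridge regression (Azoury & Warmuth, 2001).

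### 2.2. Concept Drift Adaptation

For convex losses and path length $C$, Zhang et al. (2018) obtain the optimal rate $\sqrt{T(1+C)}$. For curved losses, Baby & Wang (2021) obtain $T^{1/3}C^{2/3}$ up to logarithms and powers of $d$. Wang, Zhao & Zhou (2026) extend this to proper learning on general convex domains. Wang, Yang et al. (2026) remove the dimension for strongly convex losses, using unbiased random target sequences. Our averaging over partitions (Appendix B, Step 3) is close in spirit to their reduction and to chaining (Gaillard & Gerchinovitz, 2015).

For higher orders, the exponent $1/(2j+1)$ is familiar from nonparametric regression. It appears for scalar online regression in Rakhlin & Sridharan (2014) and Liautaud et al. (2025), and for forecasting under stochastic noise in Baby & Wang (2020). Jacobsen et al. (2025) treat targets with small kernel norm. The closest work is Baby & Wang (2023), who combine local linear fits to reach $\tilde O(d^2+d^2T^{1/5}C^{2/5})$ for smooth exp-concave losses.

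Dyadic windows are standard in adaptive learning (Daniely et al., 2015). Veness et al. (2013) and Pasteris et al. (2024) aggregate over trees of such windows. Our splitting rule comes from Birman & Solomjak (1967). The use of tree structure to avoid logarithms is known from compression (Cohen et al., 2001).

In summary, the building blocks are known. Our contribution is a warm start whose error is paid for by the previous window, together with an analysis that keeps the cost of a window constant against adversarial gradients.

## 3. Problem Setting

Let $W\subset\mathbb R^d$ be a nonempty closed convex set inside the Euclidean ball of radius $R$ about the origin. In round $t=1,\dots,T$ the learner chooses $w_t\in W$ and suffers a convex loss $l_t(w_t)$. It then observes a subgradient $g_t$ at $w_t$ with $\|g_t\|\le G$. The values $R$, $G$ and $T\ge2$ are known. For a target sequence $u=(u_1,\dots,u_T)$ in $W$, define

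$$\mathrm{Regret}(u)=\sum_{t=1}^T\big(l_t(w_t)-l_t(u_t)\big),\qquad C_j(u)=T^{j-1}\sum_{t=j+1}^T\|\Delta^ju_t\|,$$

in which $\Delta u_t=u_t-u_{t-1}$. Thus $C_1$ is the path length, and $C_2$ vanishes on linear trends. The factor $T^{j-1}$ keeps $C_j$ bounded when $u_t=f(t/T)$ for a fixed smooth $f$.

In the setting of (1), FTRL-DP starts at $w_1=0$ and, with $g_{1:t}=g_1+\dots+g_t$, plays

$$w_{t+1}=\operatorname*{argmin}_w\Big\{g_{1:t}^\top w+\frac12\sum_{s=1}^t\gamma^{t-s}\|w-w_s\|^2\Big\}.\tag{2}$$

The proof of (1) analyzes the coefficients $\gamma^{T-s}$, which do not change with $t$. Equation 2 uses $\gamma^{t-s}$, and the difference matters.

**Theorem 1.** *Let $\gamma=1-\frac{\ln T}{2T}$. For all large $T$ there are logistic losses on $\mathbb R^2$ for which (2) satisfies $\|w_t\|\le1/10$ and $\|g_t\|\le3/20$, and has regret at least $T/2000$ against $w^*=0$.*

The proof is in Appendix A. A better theorem therefore needs a modified algorithm. We make three refinements.

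**1st refinement.** We replace exponential decay by windows, so that an old gradient is forgotten together with its proximal term (Section 4.1).

**2nd refinement.** We let the leader be a polynomial in time, so that it can follow trends. One extra proximal term carries information between windows (Section 4.2).

**3rd refinement.** We learn the window length and the proximal strength from the data (Section 4.3).

## 4. Methodology

### 4.1. Windows and Drift Complexity

Fix an integer $k\ge2$, the highest order of variation to be exploited. Unless stated otherwise, *polynomial* means an $\mathbb R^d$-valued polynomial in $t$ of degree less than $k$.

Let $J=\lfloor\log_2T\rfloor$. For $0\le m\le J$, the *windows* of level $m$ are the $2^m$ intervals $\big((r-1)T2^{-m},\,rT2^{-m}\big]$, $1\le r\le 2^m$. We write $|B|$ for the length of a window and $\mathrm{lev}(B)$ for its level. A window of level $J$ contains one or two rounds. Let $3B$ be the union of $B$ and its translates by $\pm|B|$.

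For an interval $E$, let $\|f\|_E^2$ be the sum of $\|f_t\|^2$ over the rounds $t\in E\cap\{1,\dots,T\}$. The *drift complexity* of a sequence $v$ is

$$N(v)=\sum_{\text{windows }B}\min\{1,\omega(v,3B)\},\qquad \omega(v,E)=\min_{\text{polynomial }p}\|v-p\|_E.\tag{3}$$

It is a soft count of the windows near which $v$ is not a polynomial. It vanishes for a fixed target.

### 4.2. Windowed Proximal Regularization

We use the scales $\theta_i=2^i/(4R\sqrt T)$ for the integers $i\ge0$ with $4^i\le T$. After round $t$, the algorithm forms a corrected gradient $\tilde g_t$ with $\|\tilde g_t\|\le G$, and the points

$$q^i_t=\theta_iw_t-\frac{\tilde g_t}{4G}.$$

Since $\theta_iR\le1/4$, we have $\|q^i_t\|\le1/2$.

A *learner* is a triple $(i,A,B)$, in which $B$ is a window. If $B$ starts at $0$, then $A=\emptyset$. Otherwise $A$ is a window that ends where $B$ starts, with $|\mathrm{lev}(A)-\mathrm{lev}(B)|\le1$.

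Put $K=(8k)^k$ and $\epsilon=1/(16K^2)$. Each learner has a center $c$ and a coefficient $\rho$:

- If $|A|\ge k$, then $c$ is the least-squares polynomial fit to $q^i$ on $A$. Otherwise $c=0$.
- If $A\ne\emptyset$, then $\rho=\epsilon$. Otherwise $\rho=\epsilon4^{-i}$.

The learner is active in the rounds $t\in B$. It computes

$$p_t\in\operatorname*{argmin}_{\text{polynomial }p}\Big\{\sum_{s\in B,\,s<t}\|p(s)-q^i_s\|^2+\rho\|p-c\|_B^2\Big\}\tag{4}$$

and outputs $z_t$, the projection of $p_t(t)$ onto the ball of radius $1/2$.

Equation 4 is a proximal FTRL step. With $p=\theta_if$, its $s$-th summand equals, up to an additive constant, $\frac{\theta_i}{2G}$ times

$$\tilde g_s^\top f(s)+2G\theta_i\|f(s)-w_s\|^2.$$

### 4.3. Adaptive Window Length

Algorithm 1 combines the learners. When a window ends, its weight passes to the following windows of half, equal and double length. A change of window thus costs a constant, where an unrestricted restart would cost $\ln T$.

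**Algorithm 1** FTRL-AWP

Give each learner $(i,\emptyset,B)$ the weight $\pi=2^{-i-1}2^{-\mathrm{lev}(B)-1}$, and all other learners weight $0$. For $t=1,\dots,T$:

1. Compute $\bar w_t=\sum\pi z_t\big/\sum\pi\theta_i$, with both sums over the active learners.
2. Play the projection $w_t$ of $\bar w_t$ onto $W$, and receive $g_t$.
3. Let $\hat n_t$ be the unit vector along $\bar w_t-w_t$, or $0$ if $\bar w_t=w_t$. Set $\tilde g_t=g_t+\max\{0,-g_t^\top\hat n_t\}\,\hat n_t$.
4. Multiply the weight of each active learner by $\exp\big(\|\theta_iw_t-q^i_t\|^2-\|z_t-q^i_t\|^2\big)$.
5. If $t<T$, retire each learner $(i,A,B)$ whose last round is $t$. Add one third of its weight to each of the at most three learners $(i,B,B')$.

Our main result is the following.

**Theorem 2.** *Suppose that $W$ lies in the ball of radius $R$ and $\|g_t\|\le G$. Simultaneously for all sequences $u$ in $W$ and all $\lambda\in\big[\frac{G}{R\sqrt T},\frac GR\big]$, FTRL-AWP satisfies*

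$$\sum_{t=1}^Tg_t^\top(w_t-u_t)\le\frac\lambda2\sum_{t=1}^T\|w_t-u_t\|^2+\frac{c_kG^2}{\lambda}\Big[\log_2\frac{2\lambda R\sqrt T}{G}+N\Big(\frac{\lambda u}{G}\Big)\Big],\tag{5}$$

*in which $c_k=16\big(2k+12+k\ln(1+1/\epsilon)\big)=O(k^2\ln k)$.*

The proof is in Appendix B. The left side of (5) is at least $\mathrm{Regret}(u)$. For a fixed target, the smallest $\lambda$ gives regret at most $(2+c_k)RG\sqrt T$, which replaces (1). The same bound holds against every polynomial trajectory in $W$.

The next theorem bounds the drift complexity of gradual drifts, with or without abrupt drifts between them.

**Theorem 3.** *For $1\le j\le k$ and $\theta>0$,*

$$N(\theta u)\le22\big(\theta\sqrt T\,C_j(u)\big)^{2/(2j+1)}.$$

*Suppose further that the rounds are cut at $S\ge1$ places, and that the differences crossing a cut are omitted from $C_j(u)$. Then the bound holds after adding $S\big(5+3\log_2(T/S)\big)$.*

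The proof is in Appendix C.

### 4.4. Space and Time Complexity of FTRL-AWP

At most three learners are active for each scale and level, so $O(\ln^2T)$ are active in total. Each stores $k\times k$ and $k\times d$ arrays of moments, which determine both (4) and the next center. For fixed $k$, the algorithm uses $O(d\ln^2T)$ space and time per round, plus one gradient and one projection onto $W$. This exceeds the $O(d)$ cost of FTRL-DP by a polylogarithmic factor.

## 5. Evaluation

We evaluate the guarantee against lower bounds and earlier upper bounds. We report no experiments.

### 5.1. Convex and Strongly Convex Losses

Fix $1\le j\le k$, $C\ge0$ and $0\le\mu\le G/(2R)$, where $\mu=0$ stands for convex losses. The restriction on $\mu$ costs at most a factor of two, since a $G$-Lipschitz function on the ball cannot be more than $G/R$-strongly convex. Put

$$\kappa=\frac{\mu R\sqrt T}{G},\qquad\nu=\max\{1,C/R\}^{1/(2j)},$$

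$$\mathcal R=\begin{cases}RG\sqrt T\,\min\{\nu,\sqrt T\}&\text{if }\kappa\le\nu,\\[4pt] \dfrac{G^2}{\mu}\Big[\log_2(2\kappa)+\Big(\dfrac{\mu C\sqrt T}{G}\Big)^{2/(2j+1)}\Big]&\text{if }\kappa>\nu.\end{cases}$$

**Theorem 4.** *There are constants $c,c'>0$, depending only on $k$, with the following properties.*

*(a) On $\mu$-strongly convex losses, FTRL-AWP has $\mathrm{Regret}(u)\le c\,\mathcal R$ for every $u$ in $W$ with $C_j(u)\le C$.*

*(b) Let $W$ be the ball of radius $R$ in any dimension. For every algorithm, possibly randomized, there are $\mu$-strongly convex $G$-Lipschitz losses and a sequence $u$ in $W$ with $C_j(u)\le C$ such that $\mathbb E\,\mathrm{Regret}(u)\ge c'\mathcal R$.*

The proof is in Appendix D. The algorithm is not given $j$, $C$ or $\mu$.

### 5.2. Exp-concave Losses

The logistic loss is not strongly convex, but it is curved along its gradient. Suppose that, for a known $0<\beta\le1/(4RG)$ and all $w\in W$,

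$$l_t(w_t)-l_t(w)\le g_t^\top(w_t-w)-\frac\beta2\big(g_t^\top(w_t-w)\big)^2.\tag{6}$$

Every $\alpha$-exp-concave loss with gradients bounded by $G$ on $W$ satisfies (6) with $\beta=\frac12\min\{\alpha,1/(8RG)\}$ (Hazan et al., 2007, Lemma 3). The logistic loss with features of norm at most $G$ has $\alpha=e^{-RG}$.

**Theorem 5.** *Under (6), a variant of FTRL-AWP with matrix proximal terms plays in $W$ and satisfies, for all $u$ in $W$ and all $2\le j\le k$,*

$$\mathrm{Regret}(u)\le\frac{2d\big(7+k\ln(1+dT)\big)}{\beta}\Big[1+22\Big(\frac{\beta G\sqrt T\,C_j(u)}{d}\Big)^{2/(2j+1)}\Big].$$

The variant and the proof are in Appendix E. As written, a round takes time polynomial in $d$ and $T$, plus one matrix-norm projection per learner.

### 5.3. Discussion

Table 1 compares the rates. It treats $R$, $G$, $k$ and the curvature as constants, and takes $C\le T^j$.

| Losses and target | Earlier bound | This paper |
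|---|---|---|
| Convex, fixed | $\sqrt T$ (Zinkevich, 2003) | $\Theta(\sqrt T)$ |
| Convex, $j=1$ | $\sqrt{T(1+C)}$ (Zhang et al., 2018) | $\Theta(\sqrt{T(1+C)})$ |
| Strongly convex, $j=2$ | $\tilde O(d^2+d^2T^{1/5}C^{2/5})$ if smooth (Baby & Wang, 2023) | $\Theta(\ln T+T^{1/5}C^{2/5})$ |
| Strongly convex, $j\ge3$ | Exponent known for scalar regression | $\Theta(\ln T+(TC^2)^{1/(2j+1)})$ |
| Exp-concave, $j=2$ | $\tilde O(d^2+d^2T^{1/5}C^{2/5})$ if smooth (Baby & Wang, 2023) | $O\big((d+d^{3/5}T^{1/5}C^{2/5})\ln(dT)\big)$ |

Table 1: Regret against Targets with $C_j(u)\le C$.

The first two rows recover known rates, and the last three are improvements. The gain in $d$ does not come from the normalization of the domain. With $R=\sqrt d$, which covers a unit cube, no power of $d$ in Theorem 5 exceeds $3/2$.

Theorem 2 also gives FTRL-AWP the kind of convergence under drift that Huynh et al. ask for. Suppose the losses are independent and differentiable. Suppose also that $\mathbb E\,l_t$ is $\mu$-strongly convex on $W$ with minimizer $u_t$, where $G/(R\sqrt T)\le\mu\le G/R$. For large $T$, this covers logistic losses with bounded features whose second-moment matrices are uniformly positive definite. Then $\mathbb E\,g_t^\top(w_t-u_t)\ge\mu\,\mathbb E\|w_t-u_t\|^2$. Taking $\lambda=\mu$ in (5) and applying Theorem 3 gives

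$$\frac1T\sum_{t=1}^T\mathbb E\|w_t-u_t\|^2\le\frac{2c_kG^2}{\mu^2T}\Big[\log_2(2\kappa)+22\Big(\frac{\mu\sqrt T\,C_j(u)}{G}\Big)^{2/(2j+1)}\Big].$$

For bounded $C_j(u)$, the average squared tracking error is $O(T^{-2j/(2j+1)})$.

## 6. Conclusion and Future Work

We have replaced the regret bound stated for FTRL-DP by a bound that holds against every moving target under the same boundedness assumptions. It determines the minimax regret for all orders of variation and all levels of strong convexity, with no loss in the dimension or in logarithms.

Two directions remain open. The first is the exp-concave case, where Theorem 5 keeps a logarithm and we prove no matching lower bound. The second is the dependence of the constants on $k$, which we have not optimized and which would matter in practice.

## References

Azoury, K. S., & Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, *43*, 211–246.

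Baby, D., & Wang, Y.-X. (2020). Adaptive online estimation of piecewise polynomial trends. In *NeurIPS*.

Baby, D., & Wang, Y.-X. (2021). Optimal dynamic regret in exp-concave online learning. In *COLT*.

Baby, D., & Wang, Y.-X. (2023). Second order path variationals in non-stationary online learning. In *AISTATS*.

Birman, M. S., & Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, *73*.

Cohen, A., Dahmen, W., Daubechies, I., & DeVore, R. (2001). Tree approximation and optimal encoding. *Applied and Computational Harmonic Analysis*, *11*.

Cutkosky, A. (2020). Parameter-free, dynamic, and strongly-adaptive online learning. In *ICML*.

Daniely, A., Gonen, A., & Shalev-Shwartz, S. (2015). Strongly adaptive online learning. In *ICML*.

van Erven, T., & Koolen, W. M. (2016). MetaGrad: Multiple learning rates in online learning. In *NeurIPS*.

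Gaillard, P., & Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. In *COLT*.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

Hazan, E., Agarwal, A., & Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, *69*, 169–192.

Huynh, N. A., Ng, W. K., & Ariyapala, K. (2018). Learning under concept drift with follow the regularized leader and adaptive decaying proximal. *Expert Systems with Applications*, *96*.

Jacobsen, A., Rudi, A., Orabona, F., & Cesa-Bianchi, N. (2025). Dynamic regret reduces to kernelized static regret. *arXiv preprint*.

Liautaud, P., Gaillard, P., & Wintenberger, O. (2025). Minimax adaptive online nonparametric regression over Besov spaces. *arXiv preprint*.

McMahan, H. B. (2017). A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, *18*.

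Pasteris, S., Hicks, C., Mavroudis, V., & Herbster, M. (2024). Online convex optimisation: The optimal switching regret for all segmentations simultaneously. *arXiv:2405.20824*.

Rakhlin, A., & Sridharan, K. (2014). Online non-parametric regression. In *COLT*.

Veness, J., White, M., Bowling, M., & György, A. (2013). Partition tree weighting. In *Data Compression Conference*.

Wang, G., Lu, S., & Zhang, L. (2019). Adaptivity and optimality: A universal algorithm for online convex optimization. In *UAI*.

Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y., & Zhang, L. (2026). From switching to dynamic regret: A simple reduction via unbiased random sequences. *arXiv:2609.20968*.

Wang, Y.-H., Zhao, P., & Zhou, Z.-H. (2026). On the relation between interval regret and dynamic regret. *arXiv:2609.34423*.

Zhang, L., Lu, S., & Zhou, Z.-H. (2018). Adaptive online learning in dynamic environments. In *NeurIPS*.

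Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

## Appendix A. Proof of Theorem 1

PROOF. Identify $\mathbb R^2$ with $\mathbb C$. Put $\delta=1-\gamma$, $a=1/20$ and $w_t=a(e^{\mathrm i\delta(t-1)}-1)$, so that $w_1=0$ and $|w_t|\le2a$. By its first-order condition, (2) produces this sequence if the gradients satisfy

$$g_{1:t}=\sum_{s=1}^t\gamma^{t-s}(w_s-w_{t+1})=ae^{\mathrm i\delta t}b_t,\qquad b_t=\sum_{m=1}^t\gamma^{m-1}(e^{-\mathrm i\delta m}-1).$$

Define $g_t$ by this equation. We have $|b_t|\le2/\delta$ and

$$g_t=\frac{1-\gamma^t}{\delta}(w_t-w_{t+1})-\delta g_{1:t-1}.$$

Since $|w_t-w_{t+1}|\le a\delta$, it follows that $|g_t|\le3a$.

Summation by parts gives

$$\sum_{t=1}^Tg_t^\top w_t=g_{1:T}^\top w_{T+1}+a^2\sum_{t=1}^T\mathrm{Re}\big[b_t(e^{\mathrm i\delta}-1)\big].$$

The first term is $O(1/\delta)=o(T)$. Let $b_\infty=(e^{\mathrm i\delta}-\gamma)^{-1}-\delta^{-1}$. Then $|b_t-b_\infty|\le2\gamma^t/\delta$, so replacing $b_t$ by $b_\infty$ changes the sum by $O(1/\delta)$. As $\delta\to0$, we have $b_\infty(e^{\mathrm i\delta}-1)\to1/(1+\mathrm i)$. Therefore $\sum_tg_t^\top w_t=(\frac12+o(1))a^2T$.

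It remains to realize $g_t$ as a logistic gradient. Since $|g_t^\top w_t|\le6a^2$, the intermediate value theorem gives $\sigma_t\in[1,3]$ with $\sigma_t\,\mathrm{sigmoid}(\sigma_tg_t^\top w_t)=1$. Put $x_t=\sigma_tg_t$ and $l_t(w)=\ln(1+e^{w^\top x_t})$. Then $\nabla l_t(w_t)=g_t$.

The second derivative of $\ln(1+e^z)$ is at most $1/4$, so

$$l_t(w_t)-l_t(0)\ge g_t^\top w_t-\tfrac18(18a^2)^2\ge g_t^\top w_t-0.11a^2.$$

The regret is at least $(0.39-o(1))T/400$. This concludes the proof.

## Appendix B. Proof of Theorem 2

PROOF. A partition of $(0,T]$ into windows is *graded* if the levels of adjacent members differ by at most one. We use Lemmas 6 to 8, which follow this proof.

**Step 1: the total weight never exceeds one.** The projection onto $W$ gives $\hat n_t^\top(w_t-u_t)\ge0$. The definition of $\tilde g_t$ gives $\tilde g_t^\top\hat n_t\ge0$. Hence

$$\|\tilde g_t\|\le G,\qquad g_t^\top(w_t-u_t)\le\tilde g_t^\top(w_t-u_t),\qquad\tilde g_t^\top(w_t-\bar w_t)\le0.\tag{B.1}$$

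For every $z$, expanding the squares gives

$$\|\theta_iw_t-q_t^i\|^2-\|z-q_t^i\|^2=\frac{\tilde g_t^\top(\theta_iw_t-z)}{2G}-\|\theta_iw_t-z\|^2.\tag{B.2}$$

For an active learner, let $a$ be the first term on the right at $z=z_t$. Then $|a|\le\|\theta_iw_t-z_t\|/2\le3/8$, so its weight is multiplied by at most $e^{a-a^2}\le1+a$. Moreover,

$$\sum\pi a=\frac{\sum\pi\theta_i}{2G}\,\tilde g_t^\top(w_t-\bar w_t)\le0.$$

The initial total weight is at most one, and Line 5 does not increase it. This proves the claim.

Fix $i$ and drop it from $\theta_i$ and $q^i$. Put $v=\theta u$ and $e=q-v$. Norms of sequences without a subscript are taken over all rounds. Define

$$D=\|\theta w-q\|^2-\|e\|^2.$$

Let $B_1,\dots,B_n$ be a graded partition, with $B_0=\emptyset$. Let $z$ be the sequence of outputs of the learners $(i,B_{r-1},B_r)$. Following the weight along these learners shows that the last one ends with weight at least

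$$2^{-i-1}\,2^{-\mathrm{lev}(B_1)-1}\,3^{1-n}\exp\big(\|\theta w-q\|^2-\|z-q\|^2\big).$$

This is at most one, and $\mathrm{lev}(B_1)+1\le n$. Therefore

$$D\le i+1+2n+\|z-q\|^2-\|e\|^2.\tag{B.3}$$

**Step 2: the cost of one partition.** Take the partition given by Lemma 8 for $\omega(v,\cdot)$ and a threshold $\tau\le1$. Let $F_r$ denote the least-squares polynomial fit on $B_r$. Let $Q$ be the orthogonal projection that applies $F_r$ on each $B_r$. The fit is exact on windows of level $J$, because $k\ge2$. Hence

$$\|(I-Q)v\|^2\le n\tau^2.\tag{B.4}$$

Put $\Lambda=k\ln(1+1/\epsilon)$, and let $c_r,\rho_r$ be the center and coefficient of the $r$-th learner. Lemma 6 with $p=F_rq$ gives

$$\|z-q\|^2\le\|(I-Q)q\|^2+n\Lambda+ki\ln4+\sum_{r=1}^n\rho_r\|F_rq-c_r\|_{B_r}^2.$$

Write $\eta_r=\|F_re\|_{B_r}$, so that $\sum_r\eta_r^2=\|Qe\|^2$. We bound the $r$-th term of the last sum in three cases.

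- Suppose $r=1$. Then $c_1=0$ and $\|v\|^2\le4^i/16$. The term is at most $2\epsilon4^{-i}(\|v\|^2+\eta_1^2)\le1+\eta_1^2/4$.
- Suppose $r>1$ and $|B_{r-1}|<k$. Then $c_r=0$ and $B_r$ has at most $2k$ rounds. The term is at most $\epsilon k/2\le1$.
- Suppose $r>1$ and $|B_{r-1}|\ge k$. The longer window $X$ of the pair $B_{r-1},B_r$ has level below $J$, and $3X$ contains both. So some polynomial $p$ has $\|v-p\|_{B_{r-1}\cup B_r}\le1$. Since $F_rq-c_r=F_r(q-p)-F_{r-1}(q-p)$, Lemma 7 gives
$$\|F_rq-c_r\|_{B_r}\le(1+\eta_r)+K(1+\eta_{r-1}).$$
The term is at most $4\epsilon K^2(2+\eta_r^2+\eta_{r-1}^2)\le1+(\eta_r^2+\eta_{r-1}^2)/4$.

The sum is thus at most $n+\frac12\|Qe\|^2$. Also,

$$\|(I-Q)q\|^2-\|e\|^2=\|(I-Q)v\|^2+2\langle(I-Q)v,e\rangle-\|Qe\|^2.$$

Substituting into (B.3), and using (B.4) and $k\ge2$, we obtain

$$D\le2k(i+1)+(4+\Lambda)n+2\langle(I-Q)v,e\rangle-\tfrac12\|Qe\|^2.\tag{B.5}$$

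**Step 3: averaging over partitions.** The inner product in (B.5) can be large for a single partition. We cancel it with the negative terms of finer partitions.

For $m\ge0$, let $Q_m$ and $n_m$ be the projection and the number of windows for $\tau=2^{-m}$. For any $x\ge0$, the weights $2^{-m-1}$ with $2^{-m}<x$ sum to at most $\min\{1,x\}$. Lemma 8 therefore gives

$$\bar n:=\sum_{m\ge0}2^{-m-1}n_m\le1+N(v).$$

The partitions are nested, so the operators $Q_r-Q_{r-1}$, $r\ge1$, are mutually orthogonal projections. Put

$$a_r=\|(Q_r-Q_{r-1})v\|,\qquad b_r=\|(Q_r-Q_{r-1})e\|.$$

By (B.4), $Q_mv\to v$ and $a_r^2\le4^{1-r}n_{r-1}$. For every $m$,

$$\langle(I-Q_m)v,e\rangle\le\sum_{r\ge1}a_rb_r,\qquad\|Q_me\|^2\ge\sum_{r=1}^mb_r^2.$$

Average (B.5) over $m$ with the weights $2^{-m-1}$. Its last two terms contribute at most

$$\sum_{r\ge1}\big(2a_rb_r-2^{-r-1}b_r^2\big)\le\sum_{r\ge1}2^{r+1}a_r^2\le8\bar n.$$

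Hence

$$D\le2k(i+1)+(12+\Lambda)\big(1+N(\theta_iu)\big).\tag{B.6}$$

**Step 4: choosing the scale.** By (B.1), and by (B.2) with $z=v_t$,

$$\sum_tg_t^\top(w_t-u_t)\le2G\theta_i\sum_t\|w_t-u_t\|^2+\frac{2G}{\theta_i}D.$$

For $\lambda$ in the stated range, some scale satisfies $\lambda/(8G)<\theta_i\le\lambda/(4G)$. For this scale,

$$1\le i+1\le\log_2(2\lambda R\sqrt T/G),\qquad N(\theta_iu)\le N(\lambda u/G).$$

Inserting (B.6) gives (5). This concludes the proof.

**Lemma 6.** *For every learner and every polynomial $p$,*

$$\|z-q\|_B^2\le\|p-q\|_B^2+\rho\|p-c\|_B^2+k\ln(1+1/\rho).$$

*Proof.* Let $H$ be positive definite, $H'=H+\phi\phi^\top$ and $h=1-\det H/\det H'$. Write $\|x\|_H^2=x^\top Hx$. Completing the square gives, for all $x$,

$$\|x-f\|_H^2+(\phi^\top x-b)^2=\|x-f'\|_{H'}^2+(1-h)(\phi^\top f-b)^2,\tag{B.7}$$

in which $f'$ minimizes the left side. Note that $0\le h\le\ln(\det H'/\det H)$.

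Choose an orthonormal basis of the scalar polynomials restricted to the rounds of $B$. Let $\phi_t$ be the vector of its values at $t$. This vector has at most $k$ entries, and $\sum_{t\in B}\phi_t\phi_t^\top=I$.

Apply (B.7) to each of the $d$ coordinates, starting from $H=\rho I$. Including round $t$ increases the minimum in (4) by

$$(1-h_t)\|p_t(t)-q_t\|^2\ge(1-h_t)\|z_t-q_t\|^2\ge\|z_t-q_t\|^2-h_t.$$

Both inequalities hold because $q_t$ lies in the ball of radius $1/2$ onto which $p_t(t)$ is projected.

The minimum starts at zero and ends at no more than $\|p-q\|_B^2+\rho\|p-c\|_B^2$. The final matrix is $(1+\rho)I$, so $\sum_th_t\le k\ln(1+1/\rho)$. This concludes the proof.

**Lemma 7.** *If $A,B$ are adjacent windows with $|A|\ge k$ and $|B|\le2|A|$, then $\|p\|_B\le K\|p\|_A$ for every polynomial $p$.*

*Proof.* Let $A$ have $n\ge k$ rounds. Then $B$ has at most $2n+2\le3n$ rounds. Put $m=\lfloor n/k\rfloor\ge n/(2k)$. The first $mk$ rounds of $A$ split into $m$ progressions, each with $k$ points and step $m$.

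On the rounds of $B$, each Lagrange basis polynomial of a progression is at most $(4n/m)^{k-1}\le(8k)^{k-1}$ in absolute value. Applying the Cauchy–Schwarz inequality and averaging over the progressions gives

$$\|p(t)\|^2\le\frac km(8k)^{2k-2}\|p\|_A^2\qquad\text{for each round }t\in B.$$

Summing over at most $6km$ rounds gives the factor $6k^2(8k)^{2k-2}\le K^2$. This concludes the proof.

**Lemma 8.** *Let $\omega$ be a function on intervals that is monotone under inclusion, and let $\tau>0$. Starting from $(0,T]$, repeatedly halve any window $B$ with $\mathrm{lev}(B)<J$ and $\omega(3B)>\tau$. The resulting partition is graded and has at most $1+\#\{B:\omega(3B)>\tau\}$ members. Its members of level below $J$ satisfy $\omega(3B)\le\tau$. Decreasing $\tau$ refines it.*

*Proof.* All claims except gradedness follow directly from the construction. Suppose that $A,B$ are adjacent members with $|B|\le|A|/4$. The parent $B'$ of $B$ was halved, is adjacent to $A$, and has length at most $|A|/2$. Thus $3B'\subset3A$, and $\omega(3A)>\tau$. Since $\mathrm{lev}(A)<J$, the window $A$ would have been halved, a contradiction. This concludes the proof.

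## Appendix C. Proof of Theorem 3

PROOF. Let $E$ be an interval containing $n$ rounds. Let $P(E)$ be the sum of those $\|\Delta^ju_t\|$ that involve only rounds of $E$, and put $\Omega(E)=n^{j-1/2}P(E)$.

Let $p$ be a polynomial of degree less than $j$ that interpolates $u$ on the first $\min\{j,n\}$ rounds of $E$. Put $r=u-p$. If $n\le j$, then $r=0$ on $E$. Otherwise the differences of $r$ of order below $j$ start at zero, and $\Delta^jr=\Delta^ju$. Repeated summation within $E$ gives

$$\|\Delta^mr_t\|\le n^{j-1-m}P(E)\qquad(0\le m<j).\tag{C.1}$$

In particular, $\omega(u,E)\le\|r\|_E\le\Omega(E)$.

Consider a level with $x$ windows. Each set $3B$ has at most $4T/x$ rounds, and each round lies in at most three of these sets. Put $x_*=4(\theta\sqrt T\,C_j(u))^{2/(2j+1)}$. Summing over the level,

$$\sum_B\theta\,\Omega(3B)\le3\cdot4^{j-1/2}\,\theta\sqrt T\,C_j(u)\,x^{1/2-j}\le x_*(x_*/x)^{j-1/2}.$$

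We use this bound for levels with $x>x_*$, and count one per window for the other levels. Since $x$ runs over powers of two,

$$\sum_{\text{windows }B}\min\{1,\theta\,\Omega(3B)\}\le2x_*+\frac{x_*}{1-2^{-1/2}}\le22\big(\theta\sqrt T\,C_j(u)\big)^{2/(2j+1)}.\tag{C.2}$$

This proves the first claim.

With $S$ cuts, at most $\min\{x,3S\}$ windows of a level have a set $3B$ that contains rounds on both sides of a cut. Over all levels these number at most $2S+3S(1+\log_2(T/S))$, and each contributes at most one to $N$. The argument above applies to the remaining windows with the crossing differences omitted. This concludes the proof.

## Appendix D. Proof of Theorem 4

PROOF. Put $x=C/R$.

**Upper bound.** Strong convexity gives

$$l_t(w_t)-l_t(u_t)\le g_t^\top(w_t-u_t)-\frac\mu2\|w_t-u_t\|^2.$$

Take $\lambda=sG/(R\sqrt T)$ with $1\le s\le\sqrt T$. Theorems 2 and 3, with $\|w_t-u_t\|\le2R$, give

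$$\mathrm{Regret}(u)\le RG\sqrt T\Big(2\max\{s-\kappa,0\}+\frac{c_k}{s}\big[\log_2(2s)+22(sx)^{2/(2j+1)}\big]\Big).$$

If $\kappa>\nu$, choose $s=\kappa$. If $\kappa\le\nu\le\sqrt T$, choose $s=\nu$, for which the bracket is at most $24\nu^2$. If $\nu>\sqrt T$, use $\mathrm{Regret}(u)\le2RGT$. This proves (a).

**Lower bound from drift.** Let $e_1$ be a unit vector and

$$l_t(w)=\frac\mu2\|w\|^2-\frac G2\,\xi_t\,e_1^\top w,\qquad\xi_t\in\{-1,1\}.$$

These losses are $\mu$-strongly convex and $G$-Lipschitz on $W$. It suffices to bound the expected regret for random signs, since some realization is at least as bad as the average.

First take independent uniform signs. Every algorithm then has nonnegative expected loss. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[0,1]$ and equal to one on $[1/4,3/4]$. For an integer $1\le M\le T$, put $n=\lfloor T/M\rfloor\ge T/(2M)$ and

$$u_t=a\sum_{m=0}^{M-1}\zeta_m\psi_m(t)\,e_1,\qquad\psi_m(t)=\psi\Big(\frac{t-1/2}{n}-m\Big),\qquad\zeta_m=\mathrm{sign}\sum_t\psi_m(t)\xi_t.$$

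The bumps have disjoint interiors. Hence $\|u_t\|\le a$ and $C_j(u)\le a(2M)^j\|\psi^{(j)}\|_\infty$. Choose

$$a=\min\Big\{R,\ \frac{C}{(2M)^j\|\psi^{(j)}\|_\infty},\ \frac{G}{5\mu\sqrt n}\Big\},$$

where division by zero gives $+\infty$.

Each bump equals one on at least $n/3$ rounds. Khintchine's inequality, $\mathbb E|\sum_tb_t\xi_t|\ge(\frac12\sum_tb_t^2)^{1/2}$, shows that the expected regret is at least

$$M\Big(\frac{aG}{2}\sqrt{\frac n6}-\frac{\mu a^2n}{2}\Big)\ge\frac{MaG\sqrt n}{10}.$$

Up to a constant depending on $j$, this is at least

$$RG\sqrt T\,\min\{\sqrt M,\ xM^{1/2-j},\ M/\kappa\}.\tag{D.1}$$

Rounding down shows that (D.1) also holds for real $M\in[1,T]$. For $M=1$ we may replace the bump by a constant, which removes the middle entry. There are three cases.

- If $\kappa\le\nu$ and $x\le1$, the constant target gives order $RG\sqrt T=\mathcal R$.
- If $\kappa\le\nu$ and $x>1$, take $M=\min\{\nu^2,T\}$. Then $x\ge M^j$ and $\kappa\le\sqrt M$, so (D.1) equals $\mathcal R$.
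- If $\kappa>\nu$, take $M=(\kappa x)^{2/(2j+1)}\le\kappa^2\le T$. When $M\ge1$, (D.1) equals $MG^2/\mu$, which is the second term of $\mathcal R$. When $M<1$, that term is smaller than the first.

**Lower bound for the logarithmic term.** It remains to obtain the first term of $\mathcal R$ when $\kappa>1$. Put $b=\mu R/G\le1/2$. Draw $m$ from the density $b^{-1}\cos^2(\pi m/2b)$ on $[-b,b]$. Given $m$, let the signs be independent with mean $m$.

Against the fixed target $u=\frac{Gm}{2\mu}e_1\in W$, the expected regret of round $t$ is $\frac\mu2\mathbb E\|w_t-u\|^2$.

The van Trees inequality (Gill & Levit, 1995) bounds the mean squared error of any estimator of $m$ from below. The bound is the reciprocal of the sum of the prior's Fisher information and the sample's expected Fisher information. Here these are $\pi^2/b^2$ and at most $4(t-1)/3$. Applying it to the estimator $2\mu e_1^\top w_t/G$, the expected regret is at least

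$$\frac{G^2}{8\mu}\sum_{t=1}^T\frac{1}{4(t-1)/3+\pi^2/b^2}\ge\frac{3G^2}{32\mu}\ln\Big(1+\frac{4\kappa^2}{3\pi^2}\Big).$$

For $\kappa>1$ this is at least a constant times $\frac{G^2}{\mu}\log_2(2\kappa)$. Taking the larger of the two lower bounds proves (b). This concludes the proof.

## Appendix E. Proof of Theorem 5

PROOF. For $z\in W$, put

$$a_t(z)=\frac\beta2g_t^\top(w_t-z),\qquad s_t(z)=\Big(\frac12-a_t(z)\Big)^2.$$

Then $|a_t|\le1/4$, $s_t\le1$ and $a_t-a_t^2=\frac14-s_t$. By (6),

$$\mathrm{Regret}(u)\le\frac2\beta\sum_t\Big(\frac14-s_t(u_t)\Big).$$

**The variant.** Use the learners $(A,B)$ without a scale index. The initial weights are $2^{-\mathrm{lev}(B)-1}$, and weights are passed on as in Line 5 of Algorithm 1. Each learner outputs a point $z_t\in W$, and $w_t$ is the weighted average of the outputs. Each weight is then multiplied by $\exp(\frac14-s_t(z_t))\le1+a_t(z_t)$.

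As in Step 1 of Appendix B, the total weight stays at most one. Along any graded partition with $M$ members, this gives $\sum_t(\frac14-s_t(z_t))\le2M$. Hence

$$\mathrm{Regret}(u)\le\frac2\beta\Big(2M+\sum_t\big(s_t(z_t)-s_t(u_t)\big)\Big).\tag{E.1}$$

To define a learner, number the rounds of its window $1,\dots,n$ and regard trajectories as vectors in $\mathbb R^{nd}$. Let $Q$ be the orthogonal projection onto polynomial trajectories, and let $L$ be the partial-sum operator. Put

$$\Sigma=\frac{d}{\beta^2G^2}\big(TQ+n^{-2}LL^\top\big).$$

For a trajectory $x$, we can write $s_t(x_t)=(\phi_t^\top x-b_t)^2$. Here $\phi_t$ equals $\frac\beta2g_t$ in position $t$ and zero elsewhere, and $b_t=\frac\beta2g_t^\top w_t-\frac12$.

The learner follows the pattern of Online Newton Step (Hazan et al., 2007). It starts with $f=0$ and $H=\Sigma^{-1}$. In round $t$ it replaces $f$ by its projection onto $\{x:x_t\in W\}$ in the norm $\|\cdot\|_H$, and outputs $z_t=f_t$. It then replaces $(f,H)$ by the pair $(f',H')$ of (B.7).

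**Regret on a window.** The projection does not increase $\|u-f\|_H$. Let $\Phi$ be the matrix with rows $\phi_t^\top$. Summing (B.7) at $x=u$ gives

$$\sum_{t\in B}\big(s_t(z_t)-s_t(u_t)\big)\le\|u\|_{\Sigma^{-1}}^2+\ln\det(I+\Phi\Sigma\Phi^\top).$$

The rows of $\Phi$ are orthogonal and have norm at most $\beta G$. Write $\Phi\Sigma\Phi^\top=X+Y$ according to the two terms of $\Sigma$. Then $X$ has rank at most $kd$ and norm at most $dT$, while $\operatorname{tr}Y\le d$. Therefore

$$\ln\det(I+X+Y)\le\ln\det(I+X)+\operatorname{tr}Y\le kd\ln(1+dT)+d.$$

Decompose $u=p+r$ on $B$ as in Appendix C. Since $j\ge2$, (C.1) gives $n\|L^{-1}r\|\le\Omega(B)$ and $\|p\|_B^2\le2R^2T+2\Omega(B)^2$.

Whenever $\Sigma=UU^\top$, we have $\|U\xi\|_{\Sigma^{-1}}\le\|\xi\|$. Applying this with $U=\frac{\sqrt d}{\beta G}\,[\sqrt TQ,\ L/n]$ gives

$$\|u\|_{\Sigma^{-1}}^2\le\frac{\beta^2G^2}{d}\Big(\frac{\|p\|_B^2}{T}+n^2\|L^{-1}r\|^2\Big)\le\frac{\beta^2G^2}{d}\big(2R^2+3\Omega(B)^2\big).$$

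This is at most $4d$ whenever $\beta G\,\Omega(B)\le d$.

**The partition.** Apply Lemma 8 to the function $\beta G\,\Omega/d$ with threshold one. Members of level below $J$ satisfy $\beta G\,\Omega(B)\le d$. Members of level $J$ have at most $2\le j$ rounds, so $\Omega(B)=0$. By (C.2),

$$M\le1+22\big(\beta G\sqrt T\,C_j(u)/d\big)^{2/(2j+1)}.$$

Each window contributes at most $5d+kd\ln(1+dT)$ to the sum in (E.1). Since $2+5d\le7d$, the stated bound follows. This concludes the proof.
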